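# SHARP WORST-CASE BOUNDS FOR A PROJECTED VARIABLE METRIC METHOD WITH A WOLFE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT :** We study Bonnans's projected variable metric method on strongly convex problems with $n$ bound constrained variables and condition number $\kappa$. Suppose the metrics have condition number at most $\chi$. For fixed Wolfe constants and large $n,\kappa,\chi$, the worst-case number of iterations per digit is of exact order $\kappa\chi\min(n,\chi)^{1/2}$, against $O(\kappa\chi)$ without constraints. For the Newton metric, over smooth functions with no uniform bound on third derivatives, the order is $\kappa^2\min(n,\kappa)^{1/2}$. This holds for every deterministic implementation of the line search, and every active-set tolerance bounded by a function of the gradient norm. We also find the exact threshold on the sufficient decrease constant in Bonnans's theorem on Q-superlinear convergence without strict complementarity.

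## I - INTRODUCTION

Consider the problem

$$(1.1)\qquad \text{Min } f(x),\qquad x_i\ge 0,\ i=1,\dots,n,$$

and let $g$ be the gradient of $f$. The method of D.P. Bertsekas [1] is

$$x^{k+1}=(x^k-t^kM^kg^k)^+ .$$

The positive definite matrix $M^k$ is diagonal with respect to the variables that have a positive derivative and lie within some tolerance of their bound. J.F. Bonnans [2] changed two ingredients:

- he chose the step by Wolfe conditions along the projected path, instead of by backtracking;
- he made the tolerance negligible compared with the gradient.

He proved global convergence. For the Newton metric he proved superlinear convergence without strict complementarity, provided the sufficient decrease constant satisfies $C_1<1/(2\kappa)$. He noted how much stronger this is than the usual $C_1<1/2$ [2, (4.16) and Remark 4.2].

We determine how far these results can be improved. Let $f$ be strongly convex with condition number $\kappa$, and let the $M^k$ have condition number at most $\chi$. Without constraints, the argument of Wolfe and Zoutendijk ([8], [7, §3.2]) gives $O(\kappa\chi)$ iterations per digit. We show that, for fixed Wolfe constants and large parameters, bounds cost exactly a further factor of order $\min(n,\chi)^{1/2}$.

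For the Newton metric on general smooth functions, this gives order $\kappa^{5/2}$ when $n\ge\kappa$. Bertsekas's own rules, suitably scaled, need only $O(\kappa^2)$. Each of the two changes causes the loss by itself: the Wolfe search does so even with Bertsekas's tolerance, and the small tolerance does so even with an exact search.

We also show that, with $m$ degenerate constraints, the exact threshold on $C_1$ in Bonnans's superlinear convergence theorem is

$$(1.2)\qquad C^*(\kappa,m)=\frac1{2(1+S)},\qquad S=\left(\frac{\kappa-1}{1+\sqrt{\kappa(m+\kappa-1)/m}}\right)^2 .$$

As $m\to\infty$, $S\to(\sqrt\kappa-1)^2$. So the bound $1/(2\kappa)$ is asymptotically the best one that does not involve $m$.

The closest later work is that of Ferry, Gill, Wong and Zhang [4], who prove convergence and active-set identification for a similar "quasi-Wolfe" search. Xie and Wright [10] and Wu and Xie [9] give upper complexity bounds for backtracking variants on nonconvex problems. I know of no earlier published lower bound that separates the projected Wolfe search from the unconstrained one.

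Three ideas are borrowed. The upper bound quantifies the argument of [2, Proposition 2.3]. Prescribing derivatives at the iterates follows Cartis, Gould and Toint [3]. Fixing the function after simulating the algorithm is the resisting oracle of Nemirovski and Yudin [6].

In §II we state the method and prove the upper bound. The matching example is built in §III and carried over to the Newton metric in §IV. The threshold (1.2) is established in §V.

## II - THE METHOD AND AN UPPER BOUND

Norms are Euclidean unless indicated. We write $f^*$ for the optimal value, $\Delta_k=f(x^k)-f^*$, and

$$I_B^k=\{i\ ;\ x_i^k=0,\ g_i^k>0\}.$$

The vector $g_L^k$ is $g^k$ with its components in $I_B^k$ replaced by zero. Given nonnegative tolerances $\varepsilon(x),\bar\varepsilon(x)$, put

$$P^k=I_B^k\cup\{i\ ;\ x_i^k\le\varepsilon_i(x^k),\ g_i^k>\bar\varepsilon_i(x^k)\}.$$

The matrix $M^k$ is symmetric positive definite and satisfies

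$$(2.1)\qquad m^k_{ij}=0\quad\text{if } i\ne j \text{ and } i\in P^k .$$

Let $x^k(t)=(x^k-tM^kg^k)^+$ and $h(t)=f(x^k(t))$, and let $h'$ be the right derivative. For constants $0<C_1<C_2<1$, a step $t>0$ is *admissible* if

$$(2.2)\qquad h(t)\le h(0)+C_1th'(0),$$

$$(2.3)\qquad h'(t)\ge C_2h'(0).$$

The algorithm of [2] sets $x^{k+1}=x^k(t^k)$ with $t^k$ admissible, and stops if $g_L^k=0$.

In the lower bounds we assume that

$$(2.4)\qquad \varepsilon_i(x)\le\omega(\|g(x)\|),$$

where $\omega$ is a finite nondecreasing function independent of $f$. The tolerances of [2] are built from $\phi_{i\nu}(x)=|x_i-(x_i-|g_i|^\nu g_i)^+|$, with $\nu,\nu'>-1$:

$$(2.5)\qquad \varepsilon_i=\phi_{i\nu}\ \text{ or }\ \sum_j\phi_{j\nu},\qquad\qquad \bar\varepsilon_i=0\ \text{ or }\ \sum_j\phi_{j\nu'} .$$

They satisfy (2.4) with $\omega(r)=nr^{1+\nu}$. Superlinear convergence is obtained in [2] for $\nu>0$. Bertsekas's tolerance, in the form given in [2, (3.4)], is $\varepsilon_i=\sum_j\phi_{j0}$, $\bar\varepsilon=0$.

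Finally, put

$$\Theta=\kappa\chi\min(n,\chi)^{1/2}.$$

**Theorem 2.1.** Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Suppose that every $M^k$ satisfies (2.1) and has condition number at most $\chi$. Then, for any tolerances and any admissible steps,

$$\Delta_k\le\frac{9\|g_L^0\|^2}{8\mu}\left(1-\frac{C_1(1-C_2)^2}{48\,\Theta}\right)^{2k}.\qquad\square$$

**Proof**

Let $a_k=\|g_L^k\|$, $d=-M^kg_L^k$ and $\ell_k=t^k\|d\|$. By (2.1), $d$ vanishes on $I_B^k$ and $x^k(t)=(x^k+td)^+$. Hence $\|g^{k+1}-g^k\|\le L\ell_k$, and

$$h'(t)=\sum_{i\in I(t)}g_i(x^k(t))\,d_i,\qquad I(t)=\{i\ ;\ x_i^k(t)>0\text{ or }d_i\ge0\}.$$

If $i\notin I(0)$, then $d_i<0$ and $g_i^k\le0$, so $h'(0)\le (g^k)^Td$. The number $-(g^k)^Td$ is at least $\lambda_{\min}(M^k)a_k^2$ and at least $\|d\|^2/\lambda_{\max}(M^k)$. Taking the geometric mean, and then using (2.2), we get

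$$(2.6)\qquad -h'(0)\ge \frac{a_k\|d\|}{\sqrt\chi},\qquad \Delta_k-\Delta_{k+1}\ge\frac{C_1a_k\ell_k}{\sqrt\chi}.$$

Let $Z=I(0)\setminus I(t^k)=\{i\ ;\ x_i^k>0=x_i^{k+1}\}$. Let $q$ equal $(g^{k+1})^+$ on $Z$ and zero elsewhere. Then

$$h'(t^k)-h'(0)=\sum_{i\in I(0)}(g_i^{k+1}-g_i^k)d_i+\sum_{i\in Z}g_i^{k+1}|d_i|\le(L\ell_k+\|q\|)\,\|d\| .$$

With $\eta=(1-C_2)/\sqrt\chi$, relations (2.3) and (2.6) give

$$(2.7)\qquad \eta a_k\le L\ell_k+\|q\| .$$

Put $p^k=(g_L^k)^+$. The vectors $p^{k+1}$ and $q$ have disjoint supports, and both vanish on $I_B^k$. Therefore, componentwise,

$$(2.8)\qquad p^{k+1}+q\le p^k+|g^{k+1}-g^k| .$$

Let $\Gamma=\min(\sqrt n,16/\eta)$. We claim that there are numbers $W_k$ with

$$(2.9)\qquad 0\le W_k\le\Gamma a_k,\qquad \eta a_k\le2\Gamma L\ell_k+W_k-W_{k+1}.$$

If $\Gamma=\sqrt n$, take $W_k=\|p^k\|_1$, sum (2.8) over the components and use (2.7).

Otherwise take $W_k=\Gamma\|p^k\|$. When $L\ell_k\ge\eta a_k/2$, the claim follows from $W_{k+1}\le W_k+\Gamma L\ell_k$ and $\Gamma\ge2$. When $L\ell_k<\eta a_k/2$, we have $\|q\|\ge\eta a_k/2$ and $v:=\|p^k\|+L\ell_k\le2a_k$. Then (2.8) gives

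$$\|p^{k+1}\|\le(v^2-\|q\|^2)^{1/2}\le v-\eta^2a_k/16 .$$

Multiplying by $\Gamma$ proves (2.9).

By strong convexity, $\delta_k:=(2\mu\Delta_k)^{1/2}\le a_k$. Thus $\Delta_k-\Delta_{k+1}\le a_k(\delta_k-\delta_{k+1})/\mu$, and (2.6) yields

$$L\ell_k\le \kappa\sqrt\chi\,(\delta_k-\delta_{k+1})/C_1 .$$

Put $\Lambda=\Gamma\kappa\sqrt\chi/C_1$ and $U_k=2\Lambda\delta_k+W_k$, so that $U_k\le3\Lambda a_k$. By (2.9),

$$U_k-U_{k+1}\ge\eta a_k\ge\frac{\eta}{3\Lambda}U_k .$$

Hence $\delta_k\le\frac32a_0(1-\eta/(3\Lambda))^k$. The result follows because $\Gamma\le16\min(n,\chi)^{1/2}/(1-C_2)$. □

**Remark 2.1.** Without constraints, $q=0$ in (2.7), and we recover the order $\kappa\chi$. The extra factor comes from steps that satisfy (2.3) only because a variable reaches its bound. □

## III - A MATCHING LOWER BOUND

We assume (2.4) and treat two cases together:

- **(W)** $\omega$ is arbitrary, and the steps are admissible.
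- **(S)** $\omega(r)=o(r)$ as $r\to0$, and the steps satisfy $h(t)\le h(0)$ and (2.3).

Case (S) includes exact minimization of $h$.

**Theorem 3.1.** There are constants $n_0$ and $C$, depending only on $(C_1,C_2)$ in case (W) and only on $C_2$ in case (S), with the following property.

Let $\kappa\ge8$ and $\min(n,\chi)\ge n_0$. There exist a strictly convex quadratic with condition number at most $\kappa$, a point $x^0$, an interval $[\alpha,\chi\alpha]$, and a rule giving $M^k$ from $(k,x^k)$, such that for every choice of steps allowed in the case considered:

(i) $M^k$ satisfies (2.1) and has its eigenvalues in $[\alpha,\chi\alpha]$;

(ii) $\Delta_{k+1}\ge(1-C/\Theta)\Delta_k>0$ for all $k$. □

The example is a wheel of $N$ variables $s_j$, whose derivatives change sign as a point $u$ turns around a circle. Each $s_j$ is lifted slightly while its derivative is negative. Half a turn later it falls back to its bound and stops the line search.

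**Proof**

Put $T=2/C_1$ in case (W) and $T=2$ in case (S). Let $A\ge2$, and let $N$ be an even integer, large in terms of $T$ and $C_2$. Both are fixed at the end. Constants in $O(\cdot)$ depend only on $T$.

**1° The function.** Let

$$\mu=4/\kappa,\qquad \gamma=(2N)^{-1/2},\qquad R=1+\omega(1),\qquad v_j=\Big(\cos\frac{2\pi j}N,\ \sin\frac{2\pi j}N\Big).$$

Indices $j$ are taken modulo $N$. Write $x=(R+w,\,R+u_1,\,R+u_2,\,s)$ with $s\in\mathbb R^N$, and define

$$f(x)=\frac\mu2w^2+\frac12\|u\|^2+\frac12\|s\|^2+\gamma\sum_js_j\,v_j^Tu .$$

Any further variables enter as $\frac12x_i^2$ and will stay at zero.

Since $\gamma^2\sum_j(v_j^Tu)^2=\|u\|^2/4$, the Hessian in $(u,s)$ has its eigenvalues in $[1/2,3/2]$. The full Hessian $H$ has its eigenvalues in $[\mu,3/2]$. The solution $x^*$ is given by $(w,u,s)=0$, and $f^*=0$. We write

$$\sigma_j=\partial f/\partial s_j=s_j+\gamma v_j^Tu .$$

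**2° The invariant.** Define $r_k$ by $f(x^k)=A^2r_k^2/(2\mu)$. We prove by induction that $0<r_k\le r_0$ and

$$(3.1)\qquad \|u^k-r_kv_k\|\le10Tr_k/N,$$

$$(3.2)\qquad \begin{cases}\left(\dfrac12+\dfrac jN\right)\dfrac{r_k}N\le s^k_{k+j}\le\left(2-\dfrac{2j}N\right)\dfrac{Tr_k}N, & 0\le j<N/2,\\[2mm] s^k_{k+j}=0, & N/2\le j<N.\end{cases}$$

Take $r_0>0$ small in terms of all the other data. Put $u^0=r_0v_0$, $s^0_j=r_0/N$ for $0\le j<N/2$, and $s_j^0=0$ otherwise. Choose $w^0$ to give $f(x^0)$ the required value.

Assume (3.1) and (3.2) at iteration $k$. Drop the superscript and write $r=r_k$. For large $N$ we have $\|(u,s)\|^2\le\frac43r^2$. So the part of $f$ involving $(u,s)$ is at most $r^2$, and its gradient has norm at most $2r$. As $2\mu\le1$ and $A\ge2$, it follows that

$$(3.3)\qquad r\le|\partial f/\partial w|\le Ar,\qquad \|g\|\le2Ar .$$

For large $N$ we also have

$$\sigma_j\le rN^{-1/2}\ \text{ for all } j,\qquad \sigma_k\ge\tfrac12rN^{-1/2},\qquad \sigma_{k+N/2}<0 .$$

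Thus $J:=s_k\sigma_k$ satisfies

$$(3.4)\qquad \tfrac14r^2N^{-3/2}\le J\le2Tr^2N^{-3/2}.$$

**3° The direction and the metric.** Call the indices $k+1,\dots,k+N/2-1$ *waiting*, and put $\theta=N^{-3/2}/(8T)$. Define

$$d_u=\frac{rv_{k+1}-u}T,\qquad d_{s_k}=-s_k,\qquad d_{s_{k+N/2}}=\frac rN,\qquad d_{s_j}=-\theta\sigma_j^+\ \ (j\text{ waiting}).$$

All other components of $d$, except $d_w$, are zero. The waiting variables contribute $-G_0$ to $g^Td$, where

$$0\le G_0\le\theta r^2\le J/(2T).$$

Let $D$ be the set of variables $s_j$ with $\sigma_j>0$, except that in case (S) we leave out $s_k$. Let $Q$ be the set of all remaining variables. Choose $d_w$ so that

$$-g_Q^Td_Q=p:=J/T-G_0\in[J/(2T),\,J/T].$$

The components of $d$ other than $d_w$ have total norm $O(r/N)$. Hence $|d_w\,\partial f/\partial w|=O(r^2/N)$, and (3.3) gives $\|d\|=O(r/N)$. By construction,

$$(3.5)\qquad g^Td=-(J+G),\qquad G=J/T\ \text{ in case (W)},\qquad G=-J/2\ \text{ in case (S)}.$$

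Let $M$ be diagonal with respect to $D$. Its diagonal entry is $\theta$ for $s_j\in D$ with $j\ne k$, and, in case (W), $s_k/\sigma_k$ for $s_k$. On $Q$ put

$$M_{QQ}=\frac1p\left[d_Qd_Q^T+\|d_Q\|^2\Big(I-\frac{g_Qg_Q^T}{\|g_Q\|^2}\Big)\right].$$

Then $M_{QQ}g_Q=-d_Q$. The variables of $D$ that are at zero stay there after projection. Therefore $x^k(t)=(x+td)^+$ and $h'(0)=g^Td$.

Let $\cos\vartheta=p/(\|g_Q\|\|d_Q\|)$. The eigenvalues of $M_{QQ}$ are $\|d_Q\|^2/p$ times $1$ or $1\pm\sin\vartheta$. So they lie between $p/(2\|g_Q\|^2)$ and $2\|d_Q\|^2/p$. Also $\frac12N^{-1/2}\le s_k/\sigma_k\le4TN^{-1/2}$. By (3.3) and (3.4), all eigenvalues of $M$ lie in

$$(3.6)\qquad [\alpha,\ K_0NA^2\alpha],\qquad \alpha=N^{-3/2}/(64TA^2),$$

where $K_0$ depends only on $T$.

For small $r_0$ we have $\|g\|\le1$, $f(x)<\mu/4$ and $\|x-x^*\|+T\|d\|<1$. The first three variables then exceed $\omega(1)$, so they are not in $P^k$. In case (S), small $r_0$ also gives $s_k\ge r/(2N)>\omega(2Ar)$. Thus $P^k\subset D$ in both cases, and (2.1) holds.

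**4° The step.** For $t\le T$, a waiting variable decreases by at most $r/N^2$. So the only breakpoint of the path in $(0,T]$ is $t=1$, where $s_k$ reaches zero.

For $t<1$ we have $h'(t)=h'(0)+O(r^2/N^2)$, whereas $|h'(0)|\ge J/2$. By (3.4), condition (2.3) fails for such $t$ when $N$ is large. Hence $t^k\ge1$.

Now take any $t$ with $h(t)\le h(0)$. Strong convexity gives $\|x^k(t)-x^*\|<1$. So the projection acts only on variables $s_j$ with $d_{s_j}<0$, and these have $\sigma_j>0$. By convexity and (3.5),

$$(3.7)\qquad h(0)-h(t)\le-g^T(x^k(t)-x)\le J\min(t,1)+Gt .$$

In case (W), condition (2.2) makes the left side at least $2tJ/T$, so $t^k\le T$. In case (S) the left side is nonnegative, so $t^k\le2=T$. In both cases,

$$(3.8)\qquad 1\le t^k\le T,\qquad 0\le\Delta_k-\Delta_{k+1}\le2J\le\frac{8T\mu}{A^2N^{3/2}}\,\Delta_k .$$

**5° The induction.** For large $N$, (3.8) gives

$$r_{k+1}\le r_k\le(1+1/N)\,r_{k+1}.$$

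The step sets $s_k$ to zero and $s_{k+N/2}$ to a value in $[r/N,Tr/N]$. It lowers each waiting variable by an amount in $[0,r/N^2]$. This proves (3.2) at iteration $k+1$.

Next, $u^{k+1}-rv_{k+1}=(1-t^k/T)(u^k-rv_{k+1})$. Therefore

$$\|u^{k+1}-r_{k+1}v_{k+1}\|\le\Big(1-\frac1T\Big)\frac{(10T+2\pi)r}N+\frac rN\le\frac{(10T-2)r}N .$$

This is at most $10Tr_{k+1}/N$ when $N\ge5T$, which proves (3.1).

Finally, let $N$ be the largest even integer not exceeding $\min(n-3,\chi/(4K_0))$, and let $A^2=\chi/(K_0N)$. Then $A\ge2$, and $N$ is at least a constant times $\min(n,\chi)$. Now (3.6) gives (i). The last coefficient in (3.8) equals $32TK_0/(\kappa\chi\sqrt N)$, which gives (ii). □

**Remark 3.1.** By (3.3), $\|g^0\|^2\le8\mu\Delta_0$. On this example the leading factor in Theorem 2.1 is therefore of order $\Delta_0$, and the two theorems agree up to constants for fixed $C_1,C_2$. □

## IV - THE PROJECTED NEWTON METHOD

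In the Newton metric [2, (4.2)], $(M^k)^{-1}$ is the Hessian at $x^k$, with the off-diagonal entries in the rows and columns of $P^k$ set to zero. If $\mu I\le\nabla^2f\le LI$, the eigenvalues of $M^k$ lie in $[1/L,1/\mu]$. Theorem 2.1 then applies with $\chi=\kappa$. We show that the resulting order cannot be improved.

By a *search procedure* we mean a deterministic routine that evaluates $h$ and $h'$ at finitely many points and returns an admissible step. It must do so for every smooth strongly convex $f$ and every metric satisfying (2.1). It may also use $x^k$, $g^k$, $M^k$ and the previous iterations.

**Theorem 4.1.** Assume (2.4), and suppose that one of the following holds:

(a) the steps are given by any fixed search procedure;

(b) $\omega(r)=o(r)$, and the steps are given by any fixed search procedure or by exact minimization of $h$.

There are constants $n_1$ and $C'$, depending only on $(C_1,C_2)$ in case (a) and only on $C_2$ in case (b), with the following property. If $\min(n,\kappa)\ge n_1$, then for every integer $\bar k$ there exist $x^0$ and $\tilde f\in C^\infty(\mathbb R^n)$, with $\frac2\kappa I\le\nabla^2\tilde f\le2I$, on which the projected Newton method satisfies

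$$\Delta_{k+1}\ge\left(1-\frac{C'}{\kappa^2\min(n,\kappa)^{1/2}}\right)\Delta_k>0,\qquad 0\le k<\bar k.\qquad\square$$

**Proof**

Apply Theorem 3.1 with $\chi=\kappa/4$, using case (W) for (a) and case (S) for (b). Divide the matrices $M^k$ by $\alpha$. This only rescales $t$, so the conclusion is unchanged. The matrices $B^k=(M^k)^{-1}$ now have their eigenvalues in $[\mu,1]$, where $\mu=4/\kappa$.

Run $\bar k$ iterations on the quadratic $f$, with these matrices and the given step rule. Let $X$ be the finite set consisting of $x^*$, the iterates, and the points evaluated by the search procedure. Let $\rho>0$ be less than half the smallest distance between distinct points of $X$.

Take a smooth $\zeta_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\tau>0$ put $\zeta(r)=\zeta_0(\tau\log(r/\rho))$, with $\zeta(0)=1$. Then $r|\zeta'|+r^2|\zeta''|=O(\tau)$. Define

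$$\tilde f(x)=f(x)+\frac12\sum_{k<\bar k}\zeta(\|x-x^k\|)\,(x-x^k)^T(B^k-H)(x-x^k).$$

The added terms have disjoint supports. On the $k$th support,

$$\nabla^2\tilde f=(1-\zeta)H+\zeta B^k+O(\tau).$$

For small $\tau$, all eigenvalues of $\nabla^2\tilde f$ thus lie in $[\mu/2,2]$.

The functions $f$ and $\tilde f$ have the same values and gradients on $X$. In particular, $x^*$ remains the solution and the optimal value remains $0$.

Moreover $\nabla^2\tilde f(x^k)=B^k$, which is already diagonal with respect to $D\supset P^k$. So the Newton metric of $\tilde f$ at $x^k$ is $M^k$. By induction, a search procedure receives the same data in both runs and produces the same iterates.

It remains to treat exact minimization. We use the parametrization of §III. The one-sided derivatives of $h$ at $t=1$ are

$$-J/2+O(r^2/N^2)<0\qquad\text{and}\qquad J/2+O(r^2/N^2)>0 .$$

The function $h$ is convex on $[0,1]$ and on $[1,2]$, and (3.7) excludes $t>2$. Hence $t=1$ is the unique minimizer for $f$.

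The same argument applies to $\tilde f$. It is $(\mu/2)$-strongly convex with $\tilde f(x^k)<\mu/4$, so (3.7) still holds. It has the same gradient as $f$ at $x^{k+1}$, so the one-sided derivatives at $t=1$ are unchanged. □

For comparison we record the rate of Bertsekas's method. The proof is the descent argument of [1] with explicit constants. Drop the index $k$, let $Q$ be the complement of $P=P^k$, and put

$$E(t)=t\,g_Q^TM_{QQ}g_Q+\sum_{i\in P}g_i\,(x_i-x_i(t)).$$

Given $\beta\in(0,1)$ and $\sigma\in(0,1/2)$, his rule takes the first $t$ among $1,\beta,\beta^2,\dots$ such that $h(0)-h(t)\ge\sigma E(t)$.

**Proposition 4.1.** Let $\mu I\le\nabla^2f\le LI$ with $L\ge1$. Use the Newton metric with $\varepsilon_i=\sum_j\phi_{j0}$ and $\bar\varepsilon=0$. With Bertsekas's rule or with exact minimization,

$$\Delta_{k+1}\le(1-\sigma\beta/\kappa^2)\,\Delta_k .\qquad\square$$

**Proof**

Let $e_i=|x_i-(x_i-g_i/L)^+|$. As $L\ge1$, we have $\varepsilon_i\ge\|e\|$. For $i\in Q$, either $g_i\le0$ or $x_i>\|e\|$. In both cases $e_i=|g_i|/L$.

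Let $t\le1/\kappa$. Then $\|tM_{QQ}g_Q\|\le\|e\|$, so no variable of $Q$ with $g_i>0$ reaches its bound. For $y=x(t)-x$ we get $-g^Ty\ge E(t)$ and $\|y\|^2\le tE(t)/\mu$. Hence

$$h(0)-h(t)\ge(1-\kappa t/2)E(t)\ge E(t)/2,$$

and the rule accepts some $t\ge\beta/\kappa$.

For $t\le1$ we have $E(t)\ge t\sum_i|g_i|e_i$. By strong convexity,

$$\Delta_k\le\sum_i\max_{y_i\ge-x_i}\Big(-g_iy_i-\frac\mu2y_i^2\Big)\le\kappa\sum_i|g_i|e_i .$$

The decrease is therefore at least $\sigma\beta\Delta_k/\kappa^2$. Exact minimization does at least as well. □

## V - THE CONSTANT $C_1$ AT A DEGENERATE SOLUTION

We keep the Newton metric. As in [2, (3.5)], we take $t^k=1$ whenever this step is admissible. Otherwise $t^k$ is any admissible step. An index $i$ is *degenerate* if $x_i^*=g_i(x^*)=0$. Let $\kappa>1$ and $m\ge1$, and let $S$ and $C^*$ be given by (1.2).

**Theorem 5.1.**

(i) Let $f$ be $C^2$. Suppose that $x^k$ converges to a Kuhn-Tucker point $x^*$ with at most $m$ degenerate indices, and that $\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$. Suppose also that $\|\varepsilon(x^k)\|=o(\|x^k-x^*\|)$, which follows from [2, (4.4i)]. If $C_1<C^*$, then $t^k=1$ for large $k$ and the convergence is Q-superlinear.

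(ii) Let $C^*<C_1<1/2$, and use any tolerances (2.5) with $\nu,\nu'>0$. There exist a strongly convex $f\in C^\infty(\mathbb R^{m+1})$ and a point $x^0$ such that every run satisfies the other hypotheses of (i), and

$$\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\ge1-\frac{C^*}{C_1}>0 .\qquad\square$$

We need a matrix inequality. For $m=1$ it is Wielandt's inequality [5, §7.4].

**Lemma 5.1.** Let $H$ be positive definite with condition number at most $\kappa$. Let $e$ vanish on a set $P$ of at most $m$ indices. Then

$$\sum_{i\in P}\frac{(He)_i^2}{H_{ii}}\le S\,e^THe .$$

In $\mathbb R^{m+1}$, indexed by $0,\dots,m$, equality holds for $e=(1,0,\dots,0)$, $P=\{1,\dots,m\}$ and $H=I+(\kappa-1)vv^T$. Here $v$ is a suitable unit vector with $v_0>0$ and $v_1=\dots=v_m>0$. □

**Proof**

Normalize so that $I\le H\le\kappa I$ and $\|e\|=1$, and put $q=e^THe$. If $q=1$, then $He=e$ and the sum is zero. Otherwise let $\tau_i=(He)_i^2/(q-1)$ for $i\in P$.

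The Cauchy-Schwarz inequality for the form $H-I$ gives $H_{ii}\ge1+\tau_i$. Since $e_P=0$ and $(H-I)(\kappa I-H)\ge0$,

$$\sum_{i\in P}(He)_i^2\le\|He\|^2-q^2\le(q-1)(\kappa-q).$$

Thus $\sum\tau_i\le\kappa-q$. The function $\tau/(1+\tau)$ is increasing and concave, so

$$(5.1)\qquad \frac1q\sum_{i\in P}\frac{(He)_i^2}{H_{ii}}\le\frac{m(q-1)(\kappa-q)}{q(m+\kappa-q)} .$$

With $a=m+\kappa$, the right side equals

$$m\left[1-\frac\kappa{aq}-\frac{m(a-1)}{a(a-q)}\right].$$

Its maximum over $0<q<a$ is

$$m\left[1-\frac{\big(\sqrt\kappa+\sqrt{m(a-1)}\big)^2}{a^2}\right]=\frac{m\big(\sqrt{\kappa(a-1)}-\sqrt m\big)^2}{a^2}=S .$$

As $S>0$, the maximizer $q$ lies in $(1,\kappa)$. For this $q$, the choice $v_0^2=(q-1)/(\kappa-1)$ gives equality at every stage. □

**Proof of Theorem 5.1**

(i) By [2, Proposition 2.3(ii)], along a convergent run with metrics uniformly bounded above and below, the variables with $x_i^*=0<g_i(x^*)$ are eventually zero. We discard them, so that $g(x^*)=0$. The remaining Hessian $H$ at $x^*$ has condition number at most $\kappa$.

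For large $k$, the set $P=P^k$ contains only degenerate indices, and $x_P^k=o(\|x^k-x^*\|)$. Let $e$ be $x^k-x^*$ with its components in $P$ replaced by zero, and let $Q$ be the complement of $P$. Then

$$g^k=He+o(\|e\|),\qquad (M^kg^k)_Q=e_Q+o(\|e\|).$$

Each variable in $P$ stays between $0$ and $x_i^k$ along the path. Hence $x^k(1)-x^*=o(\|e\|)$, and

$$(5.2)\qquad h(0)-h(1)=\tfrac12e^THe+o(\|e\|^2),\qquad h'(1)=o(\|e\|^2).$$

A variable of $Q$ that is at its bound has $e_i=0$, so it affects $h'(0)$ only by $o(\|e\|^2)$. Therefore

$$(5.3)\qquad -h'(0)=e^THe+\sum_{i\in P,\ x_i^k>0}\frac{(He)_i^2}{H_{ii}}+o(\|e\|^2).$$

By Lemma 5.1 and $C_1(1+S)<1/2$, the unit step is admissible for large $k$. This proves (i).

(ii) Take the extremal matrix $H$ of Lemma 5.1. Put $q=H_{00}$ and $b=H_{0i}>0$ for $i\ge1$. Write

$$x=(1+y,\,z),\qquad x^*=(1,0),\qquad \xi=y+\frac bq\sum_iz_i .$$

Then $(x-x^*)^TH(x-x^*)=q\xi^2+z^T\tilde Hz$. The Schur complement $\tilde H$ is positive definite. By symmetry, $\mathbf 1=(1,\dots,1)$ is an eigenvector of $\tilde H$, with some eigenvalue $\lambda>0$.

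Choose an even integer $K>3(1+\nu)$. Near $x^*$ define

$$f(x)=\frac q2\xi^2+\frac12z^T\tilde Hz-\frac q8\xi^4+\xi^K\sum_iz_i .$$

Multiply the last two terms by a cutoff supported in a small ball around $x^*$. They vanish to order at least four, so $f$ is then strongly convex on $\mathbb R^{m+1}$, with $\nabla^2f(x^*)=H$.

Start from $z=0$ and a small $y<0$. We show that the iterates cycle through three states. All estimates are uniform as $y\to0$.

*State 1: $y<0$ and $z=0$.* For $i\ge1$ we have $g_i=(b+o(1))y<0$, so $P^k$ is empty. By (5.2), (5.3) and $C_1<1/2$, the unit step is admissible. In the coordinates $(\xi,z)$ the Newton equations are

$$q\big(1-\tfrac32y^2\big)d_\xi+Ky^{K-1}\mathbf 1^Td_z=-q\big(y-\tfrac12y^3\big),\qquad Ky^{K-1}d_\xi\mathbf 1+\tilde Hd_z=-y^K\mathbf 1 .$$

The next point $(\hat y,\hat z)$ is therefore

$$\hat y=-(1+o(1))y^3>0,\qquad \hat z=\Big(\frac{K-1}\lambda+o(1)\Big)y^K\,\mathbf 1>0 .$$

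By the choice of $K$, it is in State 2.

*State 2: $y>0$ and $0<z_1=\dots=z_m=o(y^{1+\nu})$.* For $i\ge1$ we have $g_i=(b+o(1))y$. Hence $z_i=\phi_{i\nu}\le\varepsilon_i$ and $\bar\varepsilon_i=o(y)<g_i$, so $P^k=\{1,\dots,m\}$. By (5.3) and the equality case of Lemma 5.1,

$$-h'(0)=(1+S+o(1))\,qy^2 .$$

No step can decrease $f$ by more than $f(x^k)-f^*=(\frac12+o(1))qy^2$. So (2.2) forces $t^k\le C^*/C_1+o(1)$.

The $z_i$ reach zero together at some $t_0=o(1)$. For $t<t_0$ we have $h'(t)=(1+o(1))h'(0)$, so (2.3) forces $t^k\ge t_0$. Consequently

$$(5.4)\qquad \hat z=0,\qquad \hat y=(1-t^k+o(1))\,y\ge\big(1-C^*/C_1+o(1)\big)\,y>0 .$$

*State 3: $y>0$ and $z=0$.* All the $z_i$ belong to $I_B^k$, so the sum in (5.3) is empty and the unit step is admissible. It gives $\hat z=0$ and $\hat y=-y^3/(1-\frac32y^2)<0$, which is State 1.

Thus $x^k\to x^*$, and (5.4) holds at every third iteration. The hypothesis on $\varepsilon$ holds because $\nu>0$. □

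**Remark 5.1.** Since $S<\min\big(m,(\sqrt\kappa-1)^2\big)$, part (i) strictly improves the condition $C_1<1/(2\kappa)$. In particular, $C_1\le1/(2m+2)$ suffices for every $\kappa$. In part (ii) only the Q-superlinear rate is lost: the example still converges R-superlinearly. The case $C_1=C^*$ is not decided here. □

## VI - CONCLUSION

On strongly convex problems, with fixed Wolfe constants and large parameters, the method of [2] needs order $\kappa\chi\min(n,\chi)^{1/2}$ iterations per digit in the worst case. No choice among admissible steps, and no tolerance satisfying (2.4), removes the factor $\min(n,\chi)^{1/2}$. For the Newton metric the exponent of $\kappa$ is $5/2$ when $n\ge\kappa$. The restriction on $C_1$ in the superlinear convergence theorem of [2] is also real, and its exact threshold is (1.2).

The function of Theorem 4.1 is not quadratic. It depends on the step rule and on the number of iterations, and its third derivatives are not bounded uniformly. The lower bounds make no claim about the Newton metric on quadratics, or about metrics produced by the BFGS formula.

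## REFERENCES

[1] BERTSEKAS D.P. (1982). Projected Newton methods for optimization problems with simple constraints. SIAM J. Control Optim. 20, pp. 221-246.

[2] BONNANS J.F. (1983). A variant of a projected variable metric method for bound constrained optimization problems. INRIA Research Report 242.

[3] CARTIS C. - GOULD N.I.M. - TOINT Ph.L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. 20, pp. 2833-2852.

[4] FERRY M.W. - GILL P.E. - WONG E. - ZHANG M. (2021). Projected-search methods for bound-constrained optimization. arXiv:2110.08359.

[5] HORN R.A. - JOHNSON C.R. (2013). Matrix Analysis, 2nd edition. Cambridge University Press.

[6] NEMIROVSKI A.S. - YUDIN D.B. (1983). Problem Complexity and Method Efficiency in Optimization. Wiley.

[7] NOCEDAL J. - WRIGHT S.J. (2006). Numerical Optimization, 2nd edition. Springer.

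[8] WOLFE P. (1969). Convergence conditions for ascent methods. SIAM Review 11, pp. 226-235.

[9] WU H. - XIE Y. (2024). A study on two-metric projection methods. arXiv:2409.05321.

[10] XIE Y. - WRIGHT S.J. (2021). Complexity of a projected Newton-CG method for optimization with bounds. arXiv:2103.15989.
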